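# Nearly Tight Sketch Sizes for Bivariate Causal Discovery over One-to-One Joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Confounder discovery systems compare a treatment with many attributes stored in other tables. Suna makes each comparison without materializing a join. It keeps a sketch of each table, linear in the number of join keys, and derives from the sketches a causal score made of four histogram entropies. How far these sketches can be compressed has been unknown.

We answer this question for one-to-one joins with $n$ keys, Suna's bin width, and correlation bounded away from $\pm1$. Approximating the score within any fixed additive error takes $\Theta(n^{2/3})$ bits, and the lower bound holds even for data from a three-variable linear non-Gaussian model. If the regression slope is supplied, the cost drops to $n^{1/3}$ bits, up to logarithmic factors. Now suppose the pair is known to be unconfounded, with correlation bounded away from zero, bounded fourth moments, and non-Gaussianity visible at the bin width. Its causal direction then costs $n^{1/6}$ bits, again up to logarithmic factors. The upper bounds use sketches built separately from each table. The lower bounds hold for every randomized interactive protocol, and hence for every choice of semi-ring.

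## 1 INTRODUCTION

An analyst who studies the effect of a treatment $T$ often lacks the confounders needed to estimate it. They may be available in a data repository, but each candidate $Z$ lives in a different table, and joining every table is expensive.

Suna, by Liu, Xia, Alabi and Wu [12], searches such repositories using *bivariate causal discovery* (BCD). It regresses $T$ on $Z$ and $Z$ on $T$, and compares the entropies of the two columns and the two residuals. Its authors observe that the usual sufficient statistics do not determine these entropies, and they design a histogram semi-ring to approximate them. The resulting sketch has one annotation per key. On a one-to-one join, the setting of their synthetic experiments, it has as many entries as the column it summarizes.

This leaves open whether a better summary could be much smaller. Known results do not settle the matter. Inner products across a join can be sketched well, but a residual's histogram is sensitive to small errors in the slope. Sample lower bounds for entropy do not apply directly, because a sketch may depend on every row. Finally, a hard instance says something about causal discovery only if it comes from a causal model.

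In this paper, we show that there are three answers, depending on what the sketch must deliver.

| Task | Lower bound (any protocol) | Upper bound (sketches) |
|---|---|---|
| Score | $\Omega(n^{2/3})$ | $O(n^{2/3})$ |
| Score, given the slope | $\Omega(n^{1/3}/\log^{3/2}n)$ | $O(n^{1/3}\log n)$ |
| Direction of an unconfounded pair | $\Omega(n^{1/6}/\log^{1/4}n)$ | $O(n^{1/6}\log^{7/2}n)$ |

Sizes are in bits, under the assumptions of Section 4. Our contributions include:

- We show that a weak confounder can change Suna's score by an arbitrarily large constant, and that detecting the change takes $\Omega(n^{2/3})$ bits.
- We construct unconfounded causal models whose non-Gaussianity is hidden from both tables. They give the other two lower bounds.
- We give matching sketches. In particular, we give a direction test that needs no slope and uses polynomially fewer bits than any method of approximating the score.

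**Note:** The paper is self-contained apart from three quoted results: a bound on correlation testing [7], a level-$d$ inequality [11], and the Darmois–Skitovich theorem [10]. Longer proofs are in the appendices.

## 2 RELATED WORK

**Causal Discovery.** Suna's score is the pairwise likelihood ratio of Hyvärinen and Smith [8] for the LiNGAM model [16]. Oh et al. [13] determine the sample complexity of learning LiNGAMs in terms of dimension and in-degree. These works keep all attributes in one table.

**Join Sketches.** Santos et al. estimate correlation [14] and mutual information [15] across tables by sampling keys in a coordinated way. Our score sketch combines such a sample with random hyperplane hashing [3].

**Two-Party Inference.** The closest lower bounds concern two parties who hold different coordinates of the same rows. Hadar et al. [7] settle correlation estimation, and we reduce from their problem in Section 5.2. Indyk and McGregor [9] study independence in a related streaming model. Andoni et al. [1] prove that testing independence over $m$ symbols needs $\Omega(\sqrt m)$ bits for one-way protocols. None of these treats regression residuals or causal direction.

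**Techniques.** We borrow moment matching from entropy estimation [17, 18], and the idea of hiding a periodic pattern in a Gaussian from lattice problems [2]. Appendix A uses density-restoring partitions [6] together with global hypercontractivity [11], a pairing used by Fei et al. [4] for streaming lower bounds. For binary alphabets, Lemma A.1 corresponds to a known Fourier growth bound for protocols [5]. Our direction test ends with a Fourier form of the familiar collision statistic.

## 3 BACKGROUND

**Data Model.** Alice holds a relation $R_1(\mathcal J,Z)$ and Bob holds $R(\mathcal J,T)$. Each contains the keys $1,\dots,n$ exactly once. We view a column as a random variable by choosing a key uniformly. Logarithms are natural.

**Histogram Score.** Following Scott's rule as used in [12], the bin width for a standardized column is $w=(24\sqrt\pi/n)^{1/3}$. Let $H(X)$ be the entropy of $\lfloor (X-o)/w\rfloor$, averaged over the origin $o\in[0,w)$. Standardize both columns, let $\beta$ be their correlation, and put
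$$\epsilon_T=\frac{T-\beta Z}{\sqrt{1-\beta^2}},\qquad \epsilon_Z=\frac{Z-\beta T}{\sqrt{1-\beta^2}},\qquad \Delta=H(T)+H(\epsilon_Z)-H(Z)-H(\epsilon_T).$$
A positive score $\Delta$ favors $Z\to T$. Suna anchors each histogram at the column minimum, which changes $\Delta$ by at most $4\log2$. Our lower bounds hold for every constant error, so they cover that convention too. The *population score* $\Delta^*$ of a joint law is defined by the same formula.

**Sketches and Protocols.** A *sketch* is a message computed from one table and public random bits. The answer must be computed from the two sketches alone. A *protocol* lets the parties exchange messages for any number of rounds, with public randomness and unlimited computation. Its cost is the worst-case number of bits sent, including the answer. Any pair of semi-ring sketches gives a protocol.

**LiNGAM.** Each variable is a linear function of its parents in an acyclic diagram, plus an independent noise term. As usual, we allow one noise term to be Gaussian. In our hard instances, truncating that term at $\pm\log n$ changes the law of the tables by $o(1)$, so this allowance is immaterial.

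**Entropy Estimates.** We use the following facts, proved in Appendix D.

**Lemma 3.1.** *Let $X,X'$ have second moments $O(1)$.*

1. *Fixing the origin changes $H(X)$ by at most $\log 2$. Scaling $X$ by a factor in $[1/3,3]$ changes it by $O(1)$.*
2. *If $\mathbb E|X-X'|\le\theta w$, then $|H(X)-H(X')|\le\psi(\theta)$, where $\psi(\theta)\to0$ as $\theta\to0$.*
3. *If $X$ has density $O(1)$, then $H(X)=\log(1/w)+O(1)$.*
4. *The empirical law $\hat X$ of $m$ independent copies satisfies $\mathbb E|H(\hat X)-H(X)|=O((mw)^{-1/2}+m^{-1/2}\log m)$.*
5. *Suppose the rows are i.i.d., with fourth moments $O(1)$, variances at least $1/2$, and correlation $\rho\in[-0.8,0.8]$. Then $\beta-\rho=O_P(n^{-1/2})$ and $\Delta-\Delta^*=o_P(1)$, uniformly over such laws.*

## 4 PROBLEM DEFINITION

**Problem Formulation.** Fix $K>0$, $0<\gamma\le1/5$ and $\kappa\ge4$. Each problem must be solved with probability at least $2/3$.

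**Problem 1 (Score).** *For any two tables with $|\beta|\le0.9$, output $\Delta$ within $\pm K$.*

**Problem 2 (Score Given the Slope).** *Solve Problem 1 when a number $\beta_0$ with $|\beta-\beta_0|\le w/\log n$ is public.*

**Problem 3 (Direction).** *The rows are i.i.d., and either $(Z,T)$ or $(T,Z)$ has the law of $(N_1,\ aN_1+a'N_2)$. Here $0.1\le|a|\le0.9$ and $a'=\sqrt{1-a^2}$. The noises $N_1,N_2$ are independent, with mean $0$, variance $1$ and fourth moments at most $\kappa$. For at least one $i$,*
$$d_{\rm TV}\big(N_i+w\,\mathrm{Unif}[0,1],\ \mathcal N(0,1)\big)\ge\gamma, \tag{1}$$
*where the uniform term is independent of $N_i$. The coefficient and the noise laws are unknown. Output which column is the cause.*

**Assumptions.** Condition (1) says that the non-Gaussianity survives blurring by one bin. All three problems are worst-case, so the laws may depend on $n$ and may vary on the scale of a bin. Hidden constants depend only on $K,\gamma,\kappa$.

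**Theorem 4.1.** *For all sufficiently large $n$:*

*(a) Problem 1 has sketches of $O(n^{2/3})$ bits. Every protocol needs $\Omega(n^{2/3})$ bits, even when the rows are i.i.d. samples of two attributes of a three-variable LiNGAM.*

*(b) Problem 2 has sketches of $O(n^{1/3}\log n)$ bits. Every protocol needs $\Omega(n^{1/3}/\log^{3/2}n)$ bits, even when the rows are i.i.d. from a two-variable LiNGAM.*

*(c) Problem 3 has sketches of $O(n^{1/6}\log^{7/2}n)$ bits. Every protocol needs $\Omega(n^{1/6}/\log^{1/4}n)$ bits.*

## 5 LOWER BOUNDS

This section has three parts. We first build a family of causal models that the parties can generate without communicating. We then use it to hide a confounder, and finally to hide the noise distribution.

### 5.1 Hiding a Pattern in a Causal Model

Let $B$ be a positive integer with $\ell:=Bw\le1/(4\sqrt{\log n})$, and let $\nu$ be a distribution on $\mathbb Z_B$. Define
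$$h(v)=B\,\nu(\lfloor v/w\rfloor \bmod B).$$
This function has period $\ell$ and mean $1$. For $0\le\delta\le1/8$, the model $\mathcal M(\nu,\delta)$ is
$$Z=\frac{\delta}{3/4-\delta}\,V+G,\qquad T=\frac Z2+V .$$
The density of $V$ is proportional to $h$ times the $\mathcal N(0,3/4-\delta)$ density. The variable $G$ is an independent centered Gaussian of variance $1-\delta^2/(3/4-\delta)$.

Equivalently, $(Z,T)$ has density proportional to $g_\delta(z,t)\,h(t-z/2)$, where $g_\delta$ is the standard bivariate Gaussian density with correlation $1/2+\delta$. When $\delta=0$, the model is the LiNGAM $Z\to T$ with noise $V$.

Poisson summation shows that a Gaussian of standard deviation $\varsigma\ge1/4$, reduced modulo $\ell$, has density $(1+\theta)/\ell$ with
$$|\theta|\le2\sum_{k\ge1}e^{-2\pi^2\varsigma^2k^2/\ell^2}=O(n^{-10}). \tag{2}$$
The Fourier coefficients of $h$ have modulus at most $1$. The same calculation therefore shows that the normalizing constant of $V$ is $1+O(n^{-10})$, and that its first four moments are within $O(n^{-10})$ of the Gaussian ones.

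**Lemma 5.1.** *Suppose Alice holds $(x,\xi)$ and Bob holds $(y,\xi')$. Here $x$ is uniform on $\mathbb Z_B$, and $y-x\sim\nu$ independently. The pair $(\xi,\xi')$ is an independent standard Gaussian pair with correlation $4\delta$. Without communicating or knowing $\nu$ and $\delta$, the parties can produce $(Z,T)$ within total variation $O(n^{-10})$ of $\mathcal M(\nu,\delta)$.*

*Proof.* Publicly draw $G_0\sim\mathcal N(0,1/2)$ and $\zeta\sim\mathrm{Unif}[0,\ell)$. Bob also draws $u\sim\mathrm{Unif}[0,1)$. Modulo $\ell$, the phases $\phi=xw+\zeta$ and $\phi'=(y+u)w+\zeta$ have joint density $h(\phi'-\phi)/\ell^2$.

Alice draws $Z$ from $\mathcal N(G_0+\xi/2,\,1/4)$ conditioned on $Z/2\equiv\phi \pmod\ell$. Bob draws $T$ from $\mathcal N(G_0+\xi'/2,\,1/4)$ conditioned on $T\equiv\phi'\pmod\ell$.

Fix $G_0,\xi,\xi'$. The density of $(Z,T)$ is the product of these two Gaussian densities, multiplied by the ratio of the new phase density to the unconditioned one. By (2), that ratio is $(1+O(n^{-10}))\,h(t-z/2)$. Averaging the product of the Gaussian densities over $G_0,\xi,\xi'$ gives $g_\delta$. ∎

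Applied to $n$ rows, the lemma has total error $o(1)$. Write $D(\nu)=\sum_b\nu(b)\log(B\nu(b))$.

**Lemma 5.2.** *The population score of $\mathcal M(\nu,0)$ is $D(\nu)+O(1)$, with an absolute constant.*

*Proof.* Each of $Z$, $T$ and $\epsilon_Z$ contains a constant multiple of $G$, so each has bounded density and entropy $\log(1/w)+O(1)$. Up to an $O(n^{-10})$ perturbation, $\epsilon_T$ is a constant multiple of $V$.

The bin $[jw,(j+1)w)$ has $V$-probability $w\,h(jw)\exp(O(1+j^2w^2))$. Hence $H(V)=\log(1/w)-\mathbb E\log h(V)+O(1)$. By (2), $\lfloor V/w\rfloor\bmod B$ takes each value $b$ with probability $(1+O(n^{-10}))\nu(b)$. So $\mathbb E\log h(V)=D(\nu)+o(1)$. ∎

### 5.2 A Weak Confounder

We use the following result of Hadar et al. [7, Eq. (10) and Theorems 4–5]. Suppose the parties hold any number of i.i.d. standard Gaussian pairs, with correlation either $0$ or $\tau$. Then the Kullback–Leibler divergence between the two laws of a $c$-bit transcript is $O(\tau^2c)$. By Pinsker's inequality, distinguishing the cases with constant advantage needs $\Omega(\tau^{-2})$ bits.

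*Proof of the lower bound in Theorem 4.1(a).* Let $B$ be a large constant and let $\nu$ be the point mass at $0$, so that $x=y$ can be public. Take $\delta\in\{0,\ell\}$. The parties apply Lemma 5.1 to Gaussian pairs of correlation $4\delta$. Bob then adds to $T$ an independent noise $N$, uniform on $\pm\ell\lfloor1/\ell\rfloor$. The result is the LiNGAM
$$Z=\frac{\delta}{3/4-\delta}V+G,\qquad T=\frac Z2+V+N$$
on $(V,Z,T)$, with $V$ stored in neither table. If $\delta=0$, then $Z$ is an unconfounded cause of $T$. Otherwise $V$ is a confounder.

In both cases, $Z$, $T$ and $\epsilon_Z$ contain a constant multiple of $G$ and have entropy $\log(1/w)+O(1)$. Up to scaling and an $O(n^{-10})$ perturbation, $\epsilon_T$ equals $V+N-\delta Z$.

- If $\delta=0$, adding the two-valued variable $N$ changes $H(V)$ by $O(1)$. As in Lemma 5.2, $\Delta^*=\log B+O(1)$.
- If $\delta=\ell$, the residual is $(1-O(\ell^2))V+N-\ell G$. The variable $V$ gives mass $O(\ell)$ to every interval of length $\ell$. Convolving with $\ell G$ therefore gives density $O(1)$, and $\Delta^*=O(1)$.

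These constants do not depend on $B$. Choose $B$ so that the population scores differ by more than $2K+1$. By Lemma 3.1(5), a protocol for Problem 1 distinguishes the cases with advantage $1/3-o(1)$. It therefore needs $\Omega(\ell^{-2})=\Omega(n^{2/3})$ bits. ∎

### 5.3 A Hidden Noise Distribution

The previous instance is easy once the slope is known. We now set $\delta=0$ and $B=\lfloor1/(4w\sqrt{\log n})\rfloor$, and hide the pattern itself.

Given a nonnegative random variable $U$ of mean $1$, draw independent copies $u_b$ for $b\in\mathbb Z_B$. Let $\bar u$ be their average, and set
$$\nu_u(b)=\frac1B\Big(1+\frac{u_b-\bar u}4\Big).$$
This is a distribution when $\bar u\le4$. In the *$U$-experiment*, the parties receive $n$ independent pairs $(x_j,y_j)$, with $x_j$ uniform and $y_j-x_j\sim\nu_u$ independently. If $\bar u>4$, we count the outcome as a rejection.

**Lemma 5.3.** *Let $U,U'\in[0,W]$ have mean $1$ and the same first $L$ moments, where $W\le B$. For every protocol of cost $c>L$, the acceptance probabilities in the two experiments differ by at most*
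$$4B\Big(\frac{C_2\,cW}{BL}\Big)^{L+1}+Be^{-2B/W^2},$$
*where $C_2$ is an absolute constant.*

**Lemma 5.4.** *For all $M\ge1$ and integers $L\ge1$, there are $U,U'\in\{0\}\cup[1,1+ML^2]$ with mean $1$ and the same first $L$ moments such that*
$$\mathbb E[U\log U]-\mathbb E[U'\log U']\ge\tfrac12\log M-O(1).$$

The proofs are in Appendices A and B.

*Proof of the lower bound in Theorem 4.1(b).* Let $M$ be a large constant, $L=\lceil\log B\rceil+4$ and $W=1+ML^2$. Take $U,U'$ from Lemma 5.4.

Suppose $\bar u\le2$, and write $h_b=B\nu_u(b)$. Then $1/2+u_b/4\le h_b\le1+u_b/4$, so
$$h_b\log h_b=\tfrac14u_b\log u_b+O(1+u_b).$$
By Chebyshev's inequality, $D(\nu_u)=\frac14\mathbb E[U\log U]+O(1)$ with probability $1-o(1)$. The same holds for $U'$.

Generate the tables by Lemma 5.1 and publish $\beta_0=1/2$. By Lemma 3.1(5), the promise on $\beta_0$ holds with probability $1-o(1)$. By Lemma 5.2, the scores in the two experiments lie, with probability $1-o(1)$, in intervals separated by $\frac18\log M-O(1)$. For large $M$ this exceeds $2K$, so a protocol for Problem 2 has advantage $1/3-o(1)$.

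If $c=\lfloor BL/(eC_2W)\rfloor$, Lemma 5.3 bounds the advantage by $4e^{-5}+o(1)$. The cost is therefore $\Omega(B/\log B)=\Omega(n^{1/3}/\log^{3/2}n)$. ∎

*Proof of the lower bound in Theorem 4.1(c).* Let $U=50$ with probability $1/50$, and $U=0$ otherwise. Let $U'=1$. Call a residue $b$ *heavy* if $u_b=50$. With probability $1-o(1)$, the heavy residues form a fraction $0.02+o(1)$ of $\mathbb Z_B$ and have $\nu_u$-mass $0.265+o(1)$.

Consider the union of the bins with heavy residues and their right neighbors. The variable $V+\frac{\sqrt3}2w\,\mathrm{Unif}[0,1]$ lies in this set with probability at least $0.265-o(1)$. By (2), $\mathcal N(0,3/4)$ gives it probability at most $0.04+o(1)$. Thus the standardized noise satisfies (1), and its fourth moment is $3+o(1)$.

The mean and variance of $V$ can be made exactly $0$ and $3/4$ by an affine correction of size $O(n^{-10})$. The density of $V$, even after multiplication by $1+|v|$, has variation $O(1/w)$. So the correction changes its law by $O(n^{-10}/w)$. The $U$-experiment therefore produces instances of Problem 3 with $Z\to T$, up to total error $o(1)$. The $U'$-experiment produces rows from $g_0$, up to the same error.

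Apply Lemma 5.3 with $L=1$. If $c$ is a small enough constant times $\sqrt B$, the advantage is at most $0.1$. A correct protocol must then answer $Z\to T$ on $g_0$ with probability at least $2/3-0.1-o(1)>1/2$. Since $g_0$ is symmetric, exchanging the parties shows that it also answers $T\to Z$ on $g_0$ with probability above $1/2$. This is impossible, so $c=\Omega(\sqrt B)=\Omega(n^{1/6}/\log^{1/4}n)$. ∎

## 6 MATCHING SKETCHES

### 6.1 Sketching the Score

*Proof of the upper bounds in Theorem 4.1(a,b).* Each party standardizes its column. Public randomness selects $C/w$ keys with replacement. Each sketch lists its values at these keys, rounded to multiples of $1/n$. Standardized values have magnitude at most $\sqrt n$, so this takes $O(w^{-1}\log n)$ bits.

Given $\beta_0$, clip it to $[-0.9,0.9]$ and compute the four entropies on the sample, using $\beta_0$ in place of $\beta$. If $|\beta-\beta_0|\le\theta w$, the slope error and the rounding move each variable by $O(\theta w+1/n)$ in mean absolute value. By Lemma 3.1(2,4) and Markov's inequality, the total error is at most $K$ with probability $0.9$, for small $\theta$ and large $C$. This proves (b).

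For (a), each sketch also lists the signs of its column's inner products with $C'/(\theta w)^2$ public Gaussian vectors. Corresponding signs differ with probability $\arccos(\beta)/\pi$ [3]. For large $C'$, this gives $\beta$ within $\theta w$ with probability $0.9$. The extra cost is $O(n^{2/3})$ bits. ∎

### 6.2 Sketching the Direction

The direction test avoids both estimating the slope to precision $w$ and estimating entropy. Put $\Lambda=(\log n)/w$ and $\eta=1/\log n$. For a variable $X$ with characteristic function $\varphi_X$, define its *energy*
$$\mathcal E(X)=\int_{-\Lambda}^{\Lambda}|\varphi_X(t)|^2\,dt .$$

Each sketch lists the values at the first $\Theta(\log n)$ blocks of $m_0=\lceil\sqrt\Lambda\log n\rceil$ keys. Values are clipped to $[-n,n]$ and rounded to multiples of $n^{-2}$. This takes $O(n^{1/6}\log^{7/2}n)$ bits.

Let $\hat\varphi$ denote an empirical characteristic function on this sample. Within a block, average $\int_{-\Lambda}^\Lambda\cos(t(X_i-X_j))\,dt$ over pairs $i\ne j$. Let $\hat{\mathcal E}(X)$ be the median of these averages over blocks.

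**Algorithm 1: Direction from Two Sketches**

1. Let $\mathcal G$ be the set of multiples of $\Lambda^{-2}$ in $[-0.95,0.95]$.
2. For each order $(X,Y)\in\{(Z,T),(T,Z)\}$, say that $b\in\mathcal G$ *passes* if
$$|\hat\varphi_{X,\,Y-bX}(s,t)-\hat\varphi_X(s)\,\hat\varphi_{Y-bX}(t)|\le\eta\quad\text{for all }|s|,|t|\le3\Lambda.$$
3. If only one order has a passing slope, return it. If neither does, return either.
4. For each order, take the largest $\hat{\mathcal E}$ among $X$ and the residuals $(Y-bX)/\sqrt{1-b^2}$ with $b$ passing.
5. Return the order with the larger value.

**Theorem 6.1.** *Algorithm 1 solves Problem 3 with probability $1-o(1)$, uniformly over the allowed models.*

The proof is in Appendix C, and it completes Theorem 4.1. To illustrate the idea, suppose the wrong order survives Step 2. Then both noises look Gaussian at each individual frequency up to $\Lambda$. By (1), one of them must have excess energy spread thinly over many frequencies. Every variable tested under the wrong order mixes the two noises. Mixing multiplies their characteristic functions, which removes almost all of the excess.

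## 7 CONCLUSIONS

On one-to-one joins, the linear-size sketches behind Suna's score can be replaced by sketches of $O(n^{2/3})$ bits at any fixed additive error, and no semi-ring or interactive method can do better. The dominant cost is the slope, because a confounder whose effect on $Z$ is a constant number of bin widths can erase the score. Entropy alone costs about $n^{1/3}$ bits, and orienting a pair known to be unconfounded costs about $n^{1/6}$.

**Discussion.** The lower bounds also apply to any system that supports more general joins. The upper bounds cover a single BCD call on a one-to-one join, and they concern size rather than running time. The hard noise laws vary on the scale of a bin, so smoothness assumptions may permit smaller sketches. The logarithmic gaps in parts (b) and (c) remain open, as does the optimal size for many-to-many joins.

## A PROTOCOLS AND HIDDEN PATTERNS

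### A.1 Planted Equalities

Let $\Omega=\mathbb Z_B$. For $s\in\mathbb C$, let $P_s$ be the complex measure on $\Omega^n\times\Omega^n$ with density
$$\prod_j\big(1-s+sB\,\mathbf 1[x_j=y_j]\big)$$
relative to the uniform law. For $s\in[0,1]$, each row is forced to be equal with probability $s$, and is otherwise an independent pair. A protocol's acceptance probability under $P_s$ is a polynomial $p(s)$.

**Lemma A.1.** *There is an absolute constant $C_1$ such that, for all $n$ and $B$, every protocol of cost $c$ satisfies $|p(s)|\le\exp(3C_1c|s|)$ whenever $|s|\le1/(2C_1)$.*

*Proof.* By averaging, we may assume the protocol is deterministic. Put $\sigma=|s|$.

**Global sets.** For $A\subseteq\Omega^F$, let $\mu(A)$ be its density. Let $A_{S\to a}\subseteq\Omega^{F\setminus S}$ be its restriction to $x_S=a$. Call a nonempty $A$ *global* if $\mu(A_{S\to a})\le21^{|S|}\mu(A)$ for all $S,a$. Write $1_A^{=d}$ for the degree-$d$ part of the Efron–Stein decomposition, and put $\mu=\mu(A)$ and $D=\log(1/\mu)$. Theorem 1.5 of [11] gives an absolute constant $C_0$ such that every global set satisfies
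$$\|1_A^{=d}\|_2^2\le\mu^2(C_0D/d)^d\qquad(1\le d\le D/4).$$

Consider $\sum_d\sigma^d\|1_A^{=d}\|_2^2$ with $\sigma\le e^{-8}$. The levels $d\le D/4$ contribute at most $\mu^2e^{C_0\sigma D}$. By Parseval, the others contribute at most
$$\mu^2\sigma^{\max(1,D/4)}(e^D-1)\le\mu^2e^8\sigma D.$$
For $D\le8$ this is immediate. For $D>8$, use $\sigma^{D/4}e^D\le\sigma(\sigma^{1/8}e)^D\le\sigma$.

Put $C_1=C_0+e^8$ and $\alpha=C_1\sigma\le1/2$. The whole sum is then at most $\mu^{2-\alpha}$. For global $A,A'\subseteq\Omega^F$, Cauchy–Schwarz gives
$$|P_s(A\times A')|=\Big|\sum_ds^d\langle1_A^{=d},1_{A'}^{=d}\rangle\Big|\le(\mu(A)\mu(A'))^{1-\alpha}. \tag{3}$$

**States.** We refine the protocol's rectangles into *states*. A state fixes both inputs on a set $I$ of rows, to values $a,a'$. On the remaining rows $F$, it restricts the inputs to nonempty sets $A,A'$. Define
$$\omega(u,v)=1+\sigma+\sigma B\,\mathbf 1[u=v],\qquad \Psi=(\mu(A)\mu(A'))^{1-\alpha}\prod_{j\in I}\frac{\omega(a_j,a'_j)}{B^2}.$$
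In a *settled* state both sets are global, and the state is charged $\Psi$. In an *open* state one designated set is global, and the state is charged $\Psi/(1-\alpha)$. By (3), the $P_s$-measure of a settled state has modulus at most its charge. The initial state is settled and has charge $1$.

**Sending a bit.** A bit splits the speaker's set in a settled state, and we declare the resulting states open. By concavity, the total charge grows by a factor of at most $2^\alpha/(1-\alpha)\le e^{3\alpha}$.

**Repairing an open state.** Say $A'$ is the global set. We partition $A$ greedily. Let $A^{(i)}$ be what remains before step $i$. Choose an inclusion-maximal $S\subseteq F$, possibly empty, for which some $a$ satisfies
$$\mu(A^{(i)}_{S\to a})\ge21^{|S|}\mu(A^{(i)}).$$
Remove the part $\{x\in A^{(i)}:x_S=a\}$. Its restriction $A_i=A^{(i)}_{S\to a}$ is global by maximality. Within this part, also split $A'$ by the value $b=y_S$. If $S=\emptyset$, the child is settled. Otherwise the children are open, with $A_i$ as the global set.

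Let $p_i$ be the fraction of $A$ in part $i$, and let $q_i=\sum_{k\ge i}p_k$. We have $B^{-|S|}\mu(A_i)=p_i\mu(A)$ and $\mu(A_i)\ge21^{|S|}q_i\mu(A)$. Hence
$$B^{-|S|}\mu(A_i)^{1-\alpha}\le p_iq_i^{-\alpha}21^{-\alpha|S|}\mu(A)^{1-\alpha}. \tag{4}$$

Let $\omega(b)=\prod_{j\in S}\omega(a_j,b_j)$, with $b$ uniform on $\Omega^S$. Expanding the product and using that $A'$ is global gives
$$\mathbb E_b\big[\omega(b)\mu(A'_{S\to b})\big]=\sum_{S'\subseteq S}(1+\sigma)^{|S\setminus S'|}\sigma^{|S'|}\mu(A'_{S'\to a_{S'}})\le(1+22\sigma)^{|S|}\mu(A').$$
Also $\mathbb E_b\,\omega(b)=(1+2\sigma)^{|S|}$. Hölder's inequality now yields
$$\mathbb E_b\big[\omega(b)\mu(A'_{S\to b})^{1-\alpha}\big]\le(1+22\sigma)^{|S|}\mu(A')^{1-\alpha}. \tag{5}$$

By (4) and (5), the values of $\Psi$ over the children from part $i$ sum to at most
$$p_iq_i^{-\alpha}\big(21^{-\alpha}(1+22\sigma)\big)^{|S|}\,\Psi .$$
Since $21^{-\alpha}(1+22\sigma)\le e^{-2\alpha}\le1-\alpha$, their total charge is at most $p_iq_i^{-\alpha}\Psi$, whether or not $S$ is empty. Finally,
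$$\sum_ip_iq_i^{-\alpha}\le\int_0^1q^{-\alpha}\,dq=\frac1{1-\alpha}.$$
Thus a repair does not increase the total charge. Open children have more fixed rows than their parent, so repeated repairs end in settled states.

Repair after every bit. At the end, the accepting inputs are a disjoint union of settled states of total charge at most $e^{3\alpha c}$. ∎

### A.2 Proof of Lemma 5.3

Replace the law of the weights $u_b$ by that of $U'$, one coordinate at a time. Consider the step at $b$, and condition on the other weights. By Hoeffding's inequality, their sum exceeds $2B$ with probability at most $e^{-2B/W^2}$. Assume it does not. Then $\bar u\le3$.

The distribution $\nu_u$ is a mixture. It has a point mass of weight $u_{b'}/(4B)$ at each $b'$, and the remaining weight is uniform. Condition on which rows use a point mass at some $b'\ne b$, and on the inputs in those rows. The law of this information does not depend on $u_b$.

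After Bob subtracts $b$, the remaining rows have law $P_s$, where
$$s=\frac{u_b}{4B-\sum_{b'\ne b}u_{b'}}\le\frac W{2B}.$$
The acceptance probability is therefore a polynomial $p(s)$ that obeys Lemma A.1.

Let $r=(L+1)/(3C_1c)$. Since $c>L$, we have $r\le1/(2C_1)$. Cauchy's estimate bounds the $d$-th coefficient of $p$ by $e^{L+1}r^{-d}$. Put $q=W/(2Br)$. If $q\le1/2$, the terms of degree above $L$ total at most $2(eq)^{L+1}$ in modulus. The terms of degree at most $L$ have equal expectations under $U$ and $U'$, because $s$ is linear in $u_b$.

So this step changes the acceptance probability by at most $4(eq)^{L+1}+e^{-2B/W^2}$. That bound is trivial if $q>1/2$. Summing over $b$ proves the lemma with $C_2=5C_1$. ∎

## B MOMENT-MATCHED WEIGHTS

*Proof of Lemma 5.4.* Consider the normalized Fejér kernel
$$f(\theta)=\Big(\frac{\sin(L\theta/2)}{L\sin(\theta/2)}\Big)^2,\qquad f(0)=1.$$
It is a trigonometric polynomial of degree $L-1$ with mean $1/L$. Give weight $f(\theta_i)/2$ to $\theta_i=\pi i/(2L)$, for $-2L<i\le2L$.

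Averaging over $2L$ equally spaced points is exact for trigonometric polynomials of degree below $2L$. So the odd indices and the even indices each define a probability law, and these laws agree on trigonometric polynomials of degree at most $L$. Let $Y$ and $Y'$ be the variable $1+ML^2\sin^2(\theta/2)$ under the odd and even laws, respectively. They have the same first $L$ moments.

Under the odd law, $|\theta|\ge\pi/(2L)$, so $Y\ge M/4$. The even law puts mass $1/2$ at $\theta=0$, where $Y'=1$. At $\theta=\pi k/L$ with $k\ne0$, we have $|k|\le L|\sin(\theta/2)|\le2|k|$. The weight there is at most $1/(2k^2)$, and $Y'\le M(1+4k^2)$. Hence
$$\mathbb E\log Y'\le\tfrac12\log M+\sum_{k\ne0}\frac{\log(1+4k^2)}{2k^2}=\tfrac12\log M+O(1).$$

Define $\Pr[U=y]=\Pr[Y=y]/y$ for $y\ge1$, and put the remaining mass at $0$. Define $U'$ from $Y'$ in the same way. Then $\mathbb EU^k=\mathbb EY^{k-1}$ for $k\ge1$, and $\mathbb E[U\log U]=\mathbb E\log Y$. The lemma follows. ∎

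## C ANALYSIS OF THE DIRECTION TEST

### C.1 Sampling Error

We first record an inequality of Wiener's type. For every interval $I$ of length $\Lambda$,
$$\int_I|\varphi_X|^2\le2\,\mathcal E(X). \tag{6}$$
Indeed, $|\varphi_X|^2$ is the characteristic function of the difference of two independent copies of $X$. The function $\tau(t)=(1-|t|/\Lambda)_+$ has a nonnegative Fourier transform. So $\int\tau(t-t_0)|\varphi_X(t)|^2dt$ is largest at $t_0=0$, where it is at most $\mathcal E(X)$. Taking $t_0$ to be the midpoint of $I$ gives (6).

Let $k(x)=\int_{-\Lambda}^\Lambda e^{itx}dt$. The block average is a U-statistic with kernel $k(X_1-X_2)$ and mean $\mathcal E=\mathcal E(X)$. By (6), Young's inequality and Cauchy–Schwarz,
$$\mathbb E\,k(X_1-X_2)^2=\iint|\varphi_X(t-t')|^2\,dt\,dt'\le16\Lambda\mathcal E,$$
$$\mathbb E\big[\mathbb E[k(X_1-X_2)\mid X_1]^2\big]\le\iint|\varphi_X(t)\varphi_X(t')\varphi_X(t-t')|\,dt\,dt'\le\mathcal E\sqrt{32\Lambda\mathcal E}.$$
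Every variable tested has variance $O(1)$, so $\mathcal E=\Omega(1)$. The relative variance of a block average is therefore $O(\sqrt\Lambda/m_0+\Lambda/m_0^2)=O(1/\log n)$. There are $O(\Lambda^2)$ candidate variables, so the medians of $\Theta(\log n)$ blocks all have relative error $o(1)$, with probability $1-o(1)$.

Next, Hoeffding's inequality on a grid of spacing $\eta^2$ gives
$$\sup_{|s|,|t|\le6\Lambda}|\hat\varphi_{Z,T}(s,t)-\varphi_{Z,T}(s,t)|\le\eta/10$$
with probability $1-o(1)$. To pass from the grid to the square, use that the empirical means of $|Z|$ and $|T|$ are at most $\sqrt{\log n}$ with that probability.

Clipping occurs with probability $o(1)$. Rounding changes each statistic by $O(\Lambda^2n^{-2})$, which is absorbed in these bounds. Call the event on which all these bounds hold *good*.

### C.2 Proof of Theorem 6.1

We show that, for large $n$, the algorithm is correct on the good event. Suppose instead that it fails on good samples along a sequence of models with $n\to\infty$. By symmetry, assume $Z=N_1$ and $T=aN_1+a'N_2$.

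Let $b^*$ be the grid point nearest to $a$. Then $T-b^*Z$ is within $O(\Lambda^{-2})$ of $a'N_2$ in mean absolute value, so $b^*$ passes for the true order. Since the algorithm fails, the false order also has a passing slope.

**Low frequencies.** Pass to a subsequence on which $a$ and the two noise laws converge. The fourth-moment bound preserves their means and variances. If $b$ is a limit of passing slopes for the false order, then $T$ and $Z-bT$ are independent in the limit. They are then uncorrelated, so $b=\lim a$. Hence all passing slopes for the false order are $a+o(1)$.

In the limit, $aN_1+a'N_2$ and $a'^2N_1-aa'N_2$ are independent. The Darmois–Skitovich theorem [10] states that an independent summand with nonzero coefficients in two independent linear forms is Gaussian. Therefore $\varphi_{N_i}(t)\to e^{-t^2/2}$, uniformly on bounded intervals, for $i=1,2$.

**High frequencies.** Take a passing slope $b$ for the false order, and let $Y=Z-bT$. Then
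$$Y=(1-ab)N_1-a'bN_2,\qquad N_1=bT+Y,\qquad N_2=\frac{(1-ab)T-aY}{a'}.$$
For large $n$, the coefficients of $T$ and $Y$ have magnitude at most $3$. So for $0<t\le\Lambda$, each $\varphi_{N_i}(t)$ is within $2\eta$ of a product of one value of $\varphi_T$ and one value of $\varphi_Y$.

Expanding this product in $N_1,N_2$ gives four factors of the form $\varphi_{N_j}(\lambda t)$. Each $|\lambda|$ is within $o(1)$ of $a^2$, $a'^2$ or $|aa'|$, and these lie in $[0.01,0.99]$. Writing $\Phi(t)=\max_i|\varphi_{N_i}(t)|$, we obtain
$$\Phi(t)\le2\eta+\Big(\sup_{t/200\le t'\le0.995t}\Phi(t')\Big)^4.$$

Fix $t_1\ge3$, and put $\theta=2e^{-t_1^2/2}$. For large $n$, we have $\Phi\le\theta$ on $[t_1,200t_1]$ by the previous step, and $2\eta+\theta^4\le\theta$. Induction, enlarging the right endpoint by the factor $1/0.995$ each time, gives
$$\Phi\le2e^{-t_1^2/2}\quad\text{on }[t_1,\Lambda]. \tag{7}$$

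**The false order has little energy.** Each variable it tests in Step 4 has the form $X=\lambda_1N_1+\lambda_2N_2$. Here $\lambda_1^2+\lambda_2^2\to1$, and $0.09\le|\lambda_i|\le1$ for large $n$.

Frequencies $|t|\le12t_1$ contribute at most $\sqrt\pi+o(1)$ to $\mathcal E(X)$. On the remaining frequencies, bound the factor from $N_2$ by (7) and integrate the factor from $N_1$. They contribute at most $48e^{-t_1^2}\mathcal E(N_1)$. Let $\mathcal E^*=\max_i\mathcal E(N_i)$. Since $t_1$ is arbitrary,
$$\mathcal E(X)\le\sqrt\pi+o(1)\,(1+\mathcal E^*), \tag{8}$$
uniformly over these variables.

**The true order has more.** It tests $N_1$, and it tests the normalized residual at $b^*$. The characteristic function of that residual is within $O(1/\Lambda)$ of $\varphi_{N_2}$ on $[-\Lambda,\Lambda]$. So the largest energy it tests is at least $(1-o(1))\mathcal E^*$.

We claim that $\liminf\mathcal E^*>\sqrt\pi$. Otherwise, along a subsequence, $\limsup\mathcal E(N_i)\le\sqrt\pi$ for both $i$. Together with pointwise convergence, this gives $\varphi_{N_i}\mathbf 1_{[-\Lambda,\Lambda]}\to e^{-t^2/2}$ in $L^2$.

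Adding $w\,\mathrm{Unif}[0,1]$ multiplies $\varphi_{N_i}$ by a factor that tends to $1$ pointwise and has modulus at most $\min(1,2/(w|t|))$. By (6), the squared $L^2$ norm of the product outside $[-\Lambda,\Lambda]$ is at most
$$\sum_{j\ge1}\frac{16\,\mathcal E(N_i)}{(jw\Lambda)^2}=O(1/\log^2n).$$
By Plancherel, both blurred densities converge to the Gaussian density in $L^2$. They are probability densities, so they also converge in total variation. This contradicts (1) and proves the claim.

By (8) and the claim, the ratio of the false order's largest energy to the true order's has limit superior below $1$. All estimates have relative error $o(1)$, so Step 5 returns the true order for large $n$. This is the desired contradiction. ∎

## D ENTROPY ESTIMATES

*Proof of Lemma 3.1.* For an integer variable $Q$ and any $\lambda>0$, Gibbs' inequality bounds the entropy of $Q$ by
$$\lambda\,\mathbb E|Q|+\log\sum_{j\in\mathbb Z}e^{-\lambda|j|}. \tag{9}$$

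(1) Each bin of one grid meets at most two bins of a shifted grid, and $O(1)$ bins of a rescaled grid. The same holds with the grids exchanged.

(2) Let $Q$ be the difference of the two bin indices. The two entropies differ by at most the entropy of $Q$. Averaged over the origin, $\mathbb E|Q|=\mathbb E|X-X'|/w\le\theta$. Apply (9) with $\lambda=\theta^{-1/2}$.

(3) Every bin has probability $O(w)$, which gives the lower bound. For the upper bound, apply (9) to the bin index with $\lambda=w$.

(4) Fix the origin, and let $p_j$ and $\hat p_j$ be the true and empirical bin probabilities. The magnitude of the bias is $\mathbb E\sum_j\hat p_j\log(\hat p_j/p_j)$. Size-biasing each binomial count and applying Jensen's inequality bounds it by
$$\sum_jp_j\log\Big(1+\frac1{mp_j}\Big)\le\sum_j\sqrt{\frac{p_j}m}=O((mw)^{-1/2}).$$
The last step is Cauchy–Schwarz with weights $1+w^2j^2$. Changing one sample changes the empirical entropy by $O(\log m/m)$, so its variance is $O(\log^2m/m)$ by the Efron–Stein inequality. Now average over the origin.

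(5) The empirical means and covariances have error $O_P(n^{-1/2})$. Each of the four variables in the score is an affine function of $(Z,T)$, whose coefficients therefore have error $O_P(n^{-1/2})=o_P(w)$. Apply part (2) on the table to replace them by their population values, and then apply part (4) with $m=n$. ∎
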